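# Tight Regret Bounds for Random Network Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

*Random network distillation* (RND) is a widely used exploration method in deep reinforcement learning. It trains a predictor to imitate a random function on the inputs seen so far, and uses the prediction error as an exploration bonus. To our knowledge, its regret is unknown even for linear rewards, because existing guarantees for related bonuses require independent noise in the training labels. We determine the regret of RND with linearized predictors, up to logarithmic factors. In $d$-dimensional linear bandits over $T$ rounds, optimally tuned RND has regret $\widetilde\Theta(\sqrt d\,T^{3/4})$ if the predictor is trained by online gradient descent or stopped early. The regret is $\widetilde\Theta((dT)^{2/3})$ if the predictor is regularized towards its initialization. The lower bounds hold for every bonus that is a nondecreasing function of the error. We also find the exact regret exponent for any number of predictors, and deduce that $\Theta(\log T/\log\log T)$ predictors are necessary and sufficient for $\widetilde{\mathcal O}(\sqrt T)$ regret. Finally, we prove sublinear regret for all continuous kernels on compact domains and for linear Markov decision processes.

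## 1 Introduction

Optimistic algorithms explore by adding a bonus to the estimated reward of each action. For linear models, the elliptical bonus gives regret of order $\sqrt T$ in bandits [1] and in Markov decision processes (MDPs) [14]. This bonus involves an inverse covariance matrix, so deep reinforcement learning relies on substitutes. A prominent one is *random network distillation* (RND) [6], which is also a component of later agents [5]. RND draws a random target function and fits a predictor to it on the visited inputs. An input counts as novel when the squared prediction error there is large.

Whether this bonus explores efficiently has, to our knowledge, remained open even in linear bandits. Existing theory interprets the error as an uncertainty estimate [9, 21] but does not bound regret. Regret bounds are available when the labels are replaced by independent noise, since the predictor then reproduces the elliptical bonus [4].

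The labels of RND are noiseless, and this changes the problem. After $n$ visits to a unit vector, the prediction error decays like $1/n$ or exponentially in $n$, depending on how the predictor is trained. The uncertainty about the reward decays only like $1/\sqrt n$. Moreover, the error depends on the scale of the features as well as on the number of visits, so it cannot in general be converted into a count.

We show that RND does explore efficiently, and we determine what this mismatch costs. Our contributions are the following.

- **Upper bounds.** With one gradient step per observation and the squared error as its bonus, RND has regret $\widetilde{\mathcal O}(\sqrt d\,T^{3/4})$ in linear bandits. Regularizing the predictor towards its initialization gives $\widetilde{\mathcal O}((dT)^{2/3})$. The analysis extends to kernels (Theorem 1).
- **Matching lower bounds.** No tuning and no monotone transformation of the error improves these rates in $d$ or $T$ by more than logarithmic factors, even with two actions per round (Theorem 2).
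- **Several predictors.** With $J$ predictors, the optimal exponent of $T$ is $\frac12+\frac1{2J+2}$ under early stopping and $\frac12+\frac1{4J+2}$ under regularization. In particular, logarithmically many checkpoints of one training run give regret $\widetilde{\mathcal O}(d\sqrt T)$ without label noise.
- **Reinforcement learning.** Value iteration with the RND bonus has regret $\widetilde{\mathcal O}(d^{5/4}H^2T^{3/4})$ over $T$ episodes of a linear MDP with horizon $H$ (Theorem 3).

## 2 Background

**Problem Setting.** Actions are feature vectors in a subset $\mathcal X$ of the unit ball of a separable Hilbert space $\mathcal H$. In round $t\le T$, the learner receives a finite set $\mathcal X_t\subset\mathcal X$, which may depend on the past. It chooses $x_t\in\mathcal X_t$ and observes $y_t=\langle x_t,\theta^*\rangle+\eta_t$. Here $\|\theta^*\|\le1$, and $\eta_t$ is conditionally centered and $1$-sub-Gaussian. The regret is
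$$R_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle x-x_t,\theta^*\rangle .$$
Rewards are estimated by ridge regression with a parameter $\lambda_0>0$:
$$\Sigma_t=\sum_{\tau<t}x_\tau x_\tau^\top,\qquad \Lambda_t=\Sigma_t+\lambda_0I,\qquad \hat r_t(x)=x^\top\Lambda_t^{-1}\sum_{\tau<t}x_\tau y_\tau .$$
We write $\|x\|_A^2=x^\top Ax$.

**Random Network Distillation.** We study predictors that are linear in the features. This models a network linearized at initialization, in which case the inner product of $\mathcal H$ is the neural tangent kernel (NTK) [13].

The *target* is $x\mapsto Wx\in\mathbb R^m$, where $W$ has independent $\mathcal N(0,1/m)$ entries. In infinite dimensions, its outputs are independent centered Gaussian processes with covariance $\langle x,x'\rangle/m$. See [12] for the construction of such processes from wide networks. The *predictor* is $x\mapsto Ux$. It starts from $U=0$, since a Gaussian initialization can be absorbed into $W$. It is trained on the loss
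$$\mathcal L_t(U)=\tfrac12\sum_{\tau<t}\|Ux_\tau-Wx_\tau\|^2 .$$

## 3 Exploration by Distillation

**Training Schemes.** We consider three schemes, each with a parameter $\lambda>0$. In each of them the trained predictor satisfies $W-U=W\Pi_t(\lambda)$, where $\Pi_t(\lambda)$ is a contraction determined by the past actions.

- *Online training* takes one gradient step of size $1/\lambda\le1$ on each new input. Then
$$\Pi_t(\lambda)=(I-x_1x_1^\top/\lambda)\cdots(I-x_{t-1}x_{t-1}^\top/\lambda).$$
- *Early-stopped training* runs gradient flow on $\mathcal L_t$ for time $1/\lambda$. Then $\Pi_t(\lambda)=e^{-\Sigma_t/\lambda}$.
- *Anchored training* minimizes $\mathcal L_t(U)+\frac\lambda2\|U\|_F^2$, which penalizes the distance from the initialization as in [10, 18]. Then $\Pi_t(\lambda)=\lambda(\Sigma_t+\lambda I)^{-1}$.

We train $J$ predictors by the same scheme, with parameters $\lambda_1,\dots,\lambda_J$. For online training we always take $J=1$, which is the original form of RND. For early-stopped training, the predictors are checkpoints of a single run. The following notation lets us treat the schemes together.

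| Scheme | $\psi(u)$ | $L$ | $\rho=\frac{L}{2L+2}$ |
|---|---|---|---|
| Online | $e^{-u}$ | $1$ | $\frac14$ |
| Early-stopped | $e^{-u}$ | $J$ | $\frac J{2J+2}$ |
| Anchored | $\frac1{1+u}$ | $2J$ | $\frac J{2J+1}$ |

**Errors.** The observed error of predictor $j$ and its limit as $m\to\infty$ are
$$\hat\varepsilon_{t,j}(x)=\|W\Pi_t(\lambda_j)x\|,\qquad \varepsilon_{t,j}(x)=\|\Pi_t(\lambda_j)x\| .$$
Call a run *accurate* if $\frac12\varepsilon_{t,j}(x)\le\hat\varepsilon_{t,j}(x)\le\frac32\varepsilon_{t,j}(x)$ for all $t\le T$, $j\le J$ and $x\in\mathcal X_t$. For $\delta\in(0,1)$, either of the following choices makes the run accurate with probability at least $1-\delta/2$ (Lemma 1).

- *Fixed target.* Here $\mathcal H=\mathbb R^d$, the target is drawn once, and $m\ge8d+16\log(4/\delta)$.
- *Refreshed target.* Here $|\mathcal X_t|\le K$ and $m\ge8+16\log(4JKT/\delta)$. After each $\mathcal X_t$ is revealed, a new target is drawn and the predictors are retrained.

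**Algorithm.** Given $\lambda_0\ge1$, $\beta>0$ and a dimension parameter $D$ with $T\ge\lambda_0D$, set
$$q=\Big(\frac{T}{\lambda_0D}\Big)^{1/(L+1)},\qquad \omega^2=\frac1{\lambda_0q^L}=\frac{qD}T. \tag{1}$$
Take $\lambda_j=\lambda_0q^{2j-1}$ for anchored training and $\lambda_j=\lambda_0q^j$ otherwise. The bonus is
$$B_t(x)=\frac{16\beta q}{\omega}\sum_{j=1}^J\frac{\hat\varepsilon_{t,j}(x)^2}{\lambda_j}. \tag{2}$$
For $J=1$ this is a constant multiple of the squared error, as in [6].

> **Algorithm 1 (RND for bandits).** For $t=1,\dots,T$:
> 1. Receive $\mathcal X_t$, and train the predictors on $x_1,\dots,x_{t-1}$.
> 2. Play $x_t\in\arg\max_{x\in\mathcal X_t}\{\hat r_t(x)+B_t(x)\}$ and observe $y_t$.

## 4 Theoretical Results

We first bound the regret of Algorithm 1 (Sec. 4.1) and show that the bound cannot be improved (Sec. 4.2). We then turn to MDPs (Sec. 4.3).

### 4.1 Upper Bound

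**Theorem 1 (Bandits).** *Let $\delta\in(0,1)$. Let $D\ge2\log(2/\delta)$ satisfy*
$$\log\det\Big(I+\frac1D\sum_{t=1}^Tx_tx_t^\top\Big)\le D\quad\text{for all }x_1,\dots,x_T\in\mathcal X, \tag{3}$$
*and suppose $T\ge D^2$. Run Algorithm 1 with $\lambda_0=D$, $\beta=3\sqrt D$ and a fixed or refreshed target. With probability at least $1-\delta$,*
$$R_T\le870\,J\,T\,(D^2/T)^{\rho}.$$

The proof is in Appendix B. In $\mathbb R^d$ we may take $D=d\log(1+T)+2\log(2/\delta)$. Online RND then uses the step size $T^{-1/2}$ and has regret $\widetilde{\mathcal O}(\sqrt d\,T^{3/4})$. One anchored predictor gives $\widetilde{\mathcal O}((dT)^{2/3})$.

The theorem also gives sublinear regret, with refreshed targets, whenever $\mathcal X$ is compact. For any $\gamma>0$, the set $\mathcal X$ then lies within distance $\gamma$ of a subspace of some finite dimension $d_\gamma$. By Fischer's determinant inequality, the left side of (3) is at most $d_\gamma\log(1+T)+T\gamma^2/D$. Hence
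$$D=d_\gamma\log(1+T)+\gamma\sqrt T+2\log(2/\delta)$$
is admissible. Since $\gamma$ is arbitrary, we may choose $D=o(\sqrt T)$. This covers every continuous kernel on a compact domain, including the NTK.

### 4.2 Lower Bound

A *monotone distillation rule* consists of a training scheme, parameters $\lambda_0,\lambda_1,\dots,\lambda_J$, and a coordinatewise nondecreasing function $g:[0,\infty)^J\to\mathbb R$. All of these may depend on $d$ and $T$. In round $t$, the rule plays any maximizer of
$$\hat r_t(x)+g\big(\hat\varepsilon_{t,1}(x),\dots,\hat\varepsilon_{t,J}(x)\big).$$
This class includes nonnegative weighted sums, positive powers, products and clipped versions of the errors. The rule may use a fixed or refreshed target with $\delta\le1/8$, or the limiting errors $\varepsilon_{t,j}$.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge8$ and $T\ge d^2$. For every monotone distillation rule, there is an instance in $\mathbb R^d$ with standard Gaussian noise and at most two actions per round such that*
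$$\mathbb E R_T\ \ge\ \frac{c\,T\,(d^2/T)^{\rho}}{\sqrt{1+\log T}}-\sqrt{dT\log(8T)} .$$
*For anchored training, the denominator can be replaced by $1$. If the action sets must be fixed in advance, the same bounds hold with $(d/T)^\rho$ in place of $(d^2/T)^\rho$.*

The proof is in Appendix C. For fixed $J$, the subtracted term is of lower order uniformly in $d$, because $T(d^2/T)^\rho\ge T^{1/(2L+2)}\sqrt{dT}$. Theorems 1 and 2 therefore give the following optimal rates, up to logarithmic factors.

| Scheme | One predictor | $J$ predictors |
|---|---|---|
| Online | $d^{1/2}T^{3/4}$ | not considered |
| Early-stopped | $d^{1/2}T^{3/4}$ | $d^{\frac J{J+1}}\,T^{\frac{J+2}{2J+2}}$ |
| Anchored | $(dT)^{2/3}$ | $d^{\frac{2J}{2J+1}}\,T^{\frac{J+1}{2J+1}}$ |

The exponent of $T$ is $\frac12+\frac1{2L+2}$. Thus, for fixed $d\ge8$, regret $\sqrt T\operatorname{polylog}T$ requires $J=\Omega(\log T/\log\log T)$. By Theorem 1, $J=\lceil\log T/\log\log T\rceil$ achieves it.

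The idea of the lower bound is that predictor $j$ measures uncertainty well only along eigenvectors of $\Sigma_t$ whose eigenvalues are near $\lambda_j$. Some scale is far from all the $\lambda_j$. We place a good but underestimated action at that scale. We then build bad actions whose errors are at least as large for every predictor, and remain so although these actions are played $\Omega(T)$ times in total. A monotone bonus must either neglect the good action or keep choosing the bad ones.

### 4.3 Linear MDPs

We use the episodic linear MDP of [14], with horizon $H$, finitely many actions and arbitrary initial states. The features $\phi(s,a)\in\mathbb R^d$ have norm at most $1$. The rewards and transitions are
$$r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1],\qquad P_h(\cdot\mid s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle,$$
where $\|\theta_h\|\le\sqrt d$ and $\|\int V\,d\mu_h\|\le\sqrt d\,\|V\|_\infty$ for all bounded $V$. If $\pi_t$ is the policy in episode $t$, the regret is $R_T=\sum_{t\le T}(V_1^*-V_1^{\pi_t})(s_{t,1})$.

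> **Algorithm 2 (RND for MDPs).** Draw one fixed target. In episode $t$, set $V_{t,H+1}=0$. For $h=H,\dots,1$:
> 1. Compute $w_{t,h}$ by ridge regression of $r_h(s_{\tau,h},a_{\tau,h})+V_{t,h+1}(s_{\tau,h+1})$ on $\phi_{\tau,h}=\phi(s_{\tau,h},a_{\tau,h})$, over $\tau<t$.
> 2. Let $B_{t,h}$ be the bonus (2) for predictors trained on $(\phi_{\tau,h})_{\tau<t}$.
> 3. Set $Q_{t,h}=\langle\phi,w_{t,h}\rangle+B_{t,h}(\phi)$, and let $V_{t,h}(s)$ be $\max_aQ_{t,h}(s,a)$ clipped to $[0,H]$.
>
> Then act greedily with respect to $Q_{t,1},\dots,Q_{t,H}$.

**Theorem 3 (Linear MDPs).** *Let $T\ge d$, $\delta\in(0,1)$ and $\iota=\log(2dHJT/\delta)$. Run Algorithm 2 with $\lambda_0=1$, $D=d$ and $\beta=C_1dH\sqrt\iota$, where $C_1$ is a large enough absolute constant. With probability at least $1-\delta$,*
$$R_T=\mathcal O\big(J\,dH^2\sqrt\iota\;T\,(d/T)^\rho\big).$$

The proof is in Appendix D. The bound is $\widetilde{\mathcal O}(d^{5/4}H^2T^{3/4})$ for online RND and $\widetilde{\mathcal O}(d^{4/3}H^2T^{2/3})$ for one anchored predictor. With logarithmically many checkpoints, it matches the bound $\widetilde{\mathcal O}(d^{3/2}H^2\sqrt T)$ of [14].

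### 4.4 Discussion

**Training to Convergence.** A predictor that interpolates its labels can incur linear regret with any bonus function. Take $d=1$, $\theta^*=1$ and standard Gaussian noise. Offer $\{1\}$ once and $\{0,1\}$ afterwards. From the second round on, both actions have zero error. With constant probability the first reward is negative, and the action $0$ is then played forever.

**RND and Counts.** With one-hot features, the limiting error of an anchored predictor is $\lambda/(\lambda+n)$ after $n$ visits. A monotone transformation then recovers the usual count-based bonus. Theorem 2 shows that this tabular intuition fails for general features.

**Early Stopping and Anchoring.** In least squares, the risk of gradient flow is at most a constant times that of the corresponding ridge estimator [3]. As sources of exploration bonuses, the two differ polynomially: one anchored predictor gives the same exponent as two early-stopped predictors.

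## 5 Related Works

Burda et al. [6] introduced RND and connected it with the randomized prior functions of [18]. Training from a random starting point to express uncertainty is also the basis of sample-then-optimize posterior sampling [17]. Ciosek et al. [9] proved conservatism and concentration properties of the distillation error. Zanger et al. [21] related it to deep ensembles and Bayesian inference at infinite width. These analyses concern the error as an uncertainty estimate, and do not give regret bounds for RND.

The closest work is that of Ash et al. [4]. They regress on independent random labels to approximate the elliptical bonus, and prove regret bounds in linear bandits. Lobel et al. [16] use coin flips as labels to estimate counts. Methods that perturb the observed rewards [15, 19] likewise inject noise whose total variance grows with the data. RND has no such noise, and Theorem 2 shows that it cannot achieve the same $\sqrt T$ rates with a bounded number of predictors.

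Our upper bounds use several known tools. Lemma 3 combines the exponent-two case of the generalized elliptical potential lemma [7] with the classical analysis of online gradient descent [8]. The confidence bounds come from [1, 2], and the covering argument for MDPs comes from [14]. Whitehouse et al. [20] used a growing regularization parameter to obtain sublinear kernel regret, as we do through (3). The new ingredients are the comparison of distillation errors with confidence widths (Lemma 2) and the lower-bound construction.

## 6 Conclusion

We have shown that RND has sublinear regret in linear bandits, kernel bandits and linear MDPs. In linear bandits, we have determined its optimal regret under three training schemes. A single predictor is polynomially worse than the elliptical bonus, while logarithmically many checkpoints close the gap.

Our results concern linearized predictors and ridge estimates of the reward, so they do not address feature learning. The lower bound assumes that the bonus function and the training parameters stay fixed during a run, and it does not cover running normalization of the bonus. We do not claim that Theorem 3 is tight.

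## Appendix A. Properties of the Distillation Error

**Lemma 1.** *With a fixed or refreshed target, the run is accurate with probability at least $1-\delta/2$. For a fixed target, with this probability all singular values of $W$ lie in $[\frac12,\frac32]$.*

*Proof.* Let $m\ge d$. By [11, Theorem II.13], the singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+z$ of $\sqrt m$, except with probability $2e^{-z^2/2}$. Moreover, $\sqrt d+z\le\sqrt m/2$ whenever $m\ge8d+8z^2$. For a fixed target, take $z^2=2\log(4/\delta)$.

A refreshed target is independent of the at most $JK$ vectors $\Pi_t(\lambda_j)x$ of its round. Apply the same bound to each vector, with $d=1$ and $z^2=2\log(4JKT/\delta)$, and take a union bound. ∎

The next lemma shows that the errors control the confidence width up to the additive term $\omega^2$.

**Lemma 2.** *With the parameters of Sec. 3, every $x$ with $\|x\|\le1$ satisfies*
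$$\|x\|^2_{\Lambda_t^{-1}}\le8q\sum_{j=1}^J\frac{\varepsilon_{t,j}(x)^2}{\lambda_j}+\omega^2 .$$

*Proof.* For early-stopped and anchored training, $\Pi_t(\lambda)=\psi(\Sigma_t/\lambda)$. By the spectral theorem, it suffices to prove that for every $\nu\ge0$, with $\bar\nu=\nu+\lambda_0$,
$$\frac1{\bar\nu}\le8q\sum_j\frac{\psi(\nu/\lambda_j)^2}{\lambda_j}+\frac1{\lambda_0q^L}.$$
This is immediate if $\bar\nu\ge\lambda_0q^L$, so suppose $\bar\nu<\lambda_0q^L$.

For early-stopped training, some $j$ has $\lambda_j/q\le\bar\nu\le\lambda_j$. Then $\psi(\nu/\lambda_j)^2\ge e^{-2}>1/8$ and $1/\bar\nu\le q/\lambda_j$, which proves the claim.

For anchored training, some $j$ has $1/q\le\bar\nu/\lambda_j\le q$. Then
$$(\nu+\lambda_j)^2\le(\bar\nu+\lambda_j)^2\le(2+q+1/q)\,\bar\nu\lambda_j\le4q\bar\nu\lambda_j .$$
Hence $\psi(\nu/\lambda_j)^2/\lambda_j=\lambda_j/(\nu+\lambda_j)^2\ge1/(4q\bar\nu)$, which again proves the claim.

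For online training, let $\lambda=\lambda_1=\lambda_0q$. Starting from $v_t=x$, define backwards in time
$$c_\tau=\langle x_\tau,v_{\tau+1}\rangle/\lambda,\qquad v_\tau=v_{\tau+1}-c_\tau x_\tau .$$
Then $v_1=\Pi_t(\lambda)x$ and $x=v_1+\sum_{\tau<t}c_\tau x_\tau$. Since $\lambda\ge1$,
$$\|v_{\tau+1}\|^2-\|v_\tau\|^2=(2\lambda-\|x_\tau\|^2)c_\tau^2\ge\lambda c_\tau^2 .$$
Summing gives $\sum_\tau c_\tau^2\le1/\lambda=\omega^2$. For every $y$, the Cauchy–Schwarz inequality yields
$$\langle x,y\rangle^2\le\Big(\frac{\|v_1\|^2}{\lambda_0}+\sum_\tau c_\tau^2\Big)\Big(\lambda_0\|y\|^2+\sum_\tau\langle x_\tau,y\rangle^2\Big)\le\Big(\frac{q\,\varepsilon_{t,1}(x)^2}{\lambda_1}+\omega^2\Big)\|y\|_{\Lambda_t}^2 .$$
Taking $y=\Lambda_t^{-1}x$ completes the proof. ∎

We next bound the total error on the chosen actions.

**Lemma 3.** *Let $\lambda\ge1$ and $\Sigma=\Sigma_{T+1}$. For each training scheme,*
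$$\frac1\lambda\sum_{t=1}^T\|\Pi_t(\lambda)x_t\|^2\le4\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

*Proof.* We work in the span of $x_1,\dots,x_T$. Since $e^{-u}\le1/(1+u)$, the early-stopped case follows from the anchored case.

For anchored training, put $G_t=\Sigma_t+\lambda I$. The Sherman–Morrison formula gives
$$\operatorname{tr}(G_t^{-1}-G_{t+1}^{-1})=\frac{\|G_t^{-1}x_t\|^2}{1+x_t^\top G_t^{-1}x_t}\ge\frac{\|\Pi_t(\lambda)x_t\|^2}{2\lambda^2}.$$
The left side sums to $\lambda^{-1}\operatorname{tr}(\Sigma(\Sigma+\lambda I)^{-1})$, which proves the claim.

For online training, put $Z_t=I-\Pi_t(\lambda)$, $v_t=\Pi_t(\lambda)x_t$ and $Z=\Sigma(\Sigma+\lambda I)^{-1}$. Then $Z_1=0$ and $Z_{t+1}=Z_t+v_tx_t^\top/\lambda$. Hence
$$\begin{aligned}
\lambda\big(\|Z_t-Z\|_F^2-\|Z_{t+1}-Z\|_F^2\big)
&=2\langle v_t,\,v_t-(I-Z)x_t\rangle-\|v_t\|^2\|x_t\|^2/\lambda\\
&\ge\tfrac12\|v_t\|^2-2\|(I-Z)x_t\|^2 .
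\end{aligned}$$
Sum over $t$, and let $\nu_i$ be the eigenvalues of $\Sigma$. We obtain
$$\frac1\lambda\sum_t\|v_t\|^2\le2\|Z\|_F^2+\frac4\lambda\sum_t\|(I-Z)x_t\|^2=\sum_i\frac{2\nu_i^2+4\lambda\nu_i}{(\nu_i+\lambda)^2}\le4\sum_i\frac{\nu_i}{\nu_i+\lambda}.\qquad∎$$

**Lemma 4.** *Suppose that the run is accurate and that $\operatorname{tr}(\Sigma_{T+1}\Lambda_{T+1}^{-1})\le D$. Then*

*(a) $\beta\|x\|_{\Lambda_t^{-1}}\le B_t(x)+\beta\omega$ for all $t$ and $x\in\mathcal X_t$;*

*(b) $\sum_tB_t(x_t)\le144J\beta\omega T$.*

*For a fixed target with singular values in $[\frac12,\frac32]$, part (a) holds on the whole unit ball.*

*Proof.* By Lemma 2 and accuracy,
$$\|x\|^2_{\Lambda_t^{-1}}\le\omega^2+32q\sum_j\hat\varepsilon_{t,j}(x)^2/\lambda_j .$$
Part (a) follows from $\sqrt{\omega^2+z}\le\omega+z/(2\omega)$.

For (b), use accuracy, Lemma 3 and $\lambda_j\ge\lambda_0$:
$$\sum_tB_t(x_t)\le\frac{16\beta q}\omega\cdot\frac94\cdot4JD=144J\beta\omega T .$$
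The last equality uses $qD=\omega^2T$ from (1). ∎

## Appendix B. Proof of Theorem 1

We use the self-normalized inequality of [1], extended to Hilbert spaces in [2]. For predictable $x_\tau$ and conditionally centered $1$-sub-Gaussian $\eta_\tau$, it states that with probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{\tau<t}\eta_\tau x_\tau\Big\|^2_{\Lambda_t^{-1}}\le\log\det(I+\Sigma_t/\lambda_0)+2\log(1/\delta'). \tag{4}$$
With probability at least $1-\delta$, the run is accurate and (4) holds with $\delta'=\delta/2$. We work on this event, where the right side of (4) is at most $2D$.

The estimation error is
$$\hat r_t(x)-\langle x,\theta^*\rangle=x^\top\Lambda_t^{-1}\Big(\sum_{\tau<t}\eta_\tau x_\tau-\lambda_0\theta^*\Big).$$
Its absolute value is at most $(\sqrt{2D}+\sqrt D)\|x\|_{\Lambda_t^{-1}}\le\beta\|x\|_{\Lambda_t^{-1}}$.

The trace condition of Lemma 4 follows from (3) and $u/(1+u)\le\log(1+u)$. Thus, for every $x\in\mathcal X_t$,
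$$\langle x,\theta^*\rangle\overset{(a)}\le\hat r_t(x)+B_t(x)+\beta\omega\overset{(b)}\le\hat r_t(x_t)+B_t(x_t)+\beta\omega\overset{(c)}\le\langle x_t,\theta^*\rangle+2B_t(x_t)+2\beta\omega .$$
Steps (a) and (c) use Lemma 4(a), and step (b) uses the choice of $x_t$. Lemma 4(b) now gives $R_T\le290J\beta\omega T$. Finally, $\beta\omega=3q^{-L/2}=3(D^2/T)^\rho$. ∎

## Appendix C. Proof of Theorem 2

Fix a monotone distillation rule. We construct two instances and show that the rule fails on one of them. The symbol $q$ is defined afresh in this appendix.

### C.1 Parameters

Let $k=\lfloor d/8\rfloor\ge d/16$. For the statement about action sets fixed in advance, let $k=1$ instead.

For $q\ge1$, put $p=q$ under anchored training and $p=1+\log q$ otherwise. Choose the unique $q\ge1$ with $q(pq)^J=T/(kd)$, and put $M=(pq)^J$. Then
$$M=\Big(\frac T{kd}\Big)^{2\rho}\ \text{ if anchored},\qquad M=\Big(\frac{pT}{kd}\Big)^{2\rho}\le(1+\log T)\Big(\frac T{kd}\Big)^{2\rho}\ \text{ otherwise}. \tag{5}$$

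On a logarithmic scale, each open interval $(\lambda_j/q,\lambda_jp)$ has length $\log(pq)$. The closed interval $[k,kM]$ has length $J\log(pq)$, so these $J$ intervals do not cover it. Hence there is $\sigma\in[k,kM]$ such that
$$\lambda_j\le\sigma/p\quad\text{or}\quad\lambda_j\ge\sigma q\qquad\text{for each }j=1,\dots,J. \tag{6}$$

Define
$$\ell=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad n=\Big\lfloor\frac T{8\ell}\Big\rfloor,\qquad N=\ell n,$$
$$b=\frac13\sqrt{\frac\sigma{kM}},\qquad a=\frac bq,\qquad\Delta=\frac1{432\sqrt M}.$$
Then $d/4\le\ell\le d/2$, $T/(8d)\le n\le T/(2d)$, $T/16\le N\le T/8$ and $a\le b\le1/3$. Since $T/d=kqM$,
$$12nb^2\le\sigma q,\qquad12na^2\le\sigma/q. \tag{7}$$

We will prove that
$$\mathbb ER_T\ge T\Delta/896-\sqrt{dT\log(8T)},$$
which gives the theorem by (5). The right side is negative unless
$$\Delta\ge512\sqrt{d\log(8T)/T}, \tag{8}$$
so we assume (8). Finally, put
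$$\kappa=\frac T{T+\lambda_0},\qquad\Gamma=\frac{\Delta N}{N+\lambda_0}\ge\frac{\kappa\Delta}{16}.$$

### C.2 The Two Instances

To *force* an action means to offer it alone. Rounds with two actions are called *tests*. Any rounds left after the listed phases force the action $0$. Let $o$ be a unit vector.

**Instance A.** Take orthonormal vectors $f_0,\dots,f_k$ orthogonal to $o$, and let
$$\theta^*=\Delta o+\tfrac14\sqrt{k/\sigma}\,f_0 .$$

1. Force $o$ for $N$ rounds.
2. For each $i=0,\dots,k$, force $\sqrt{\sigma/\lceil\sigma\rceil}\,f_i$ for $\lceil\sigma\rceil$ rounds.
3. Run $N$ tests with the action set $\{o,x\}$, where $x$ is defined below.

We have $\|\theta^*\|\le1$. The phases take at most $2N+4k\sigma\le T$ rounds, because $k\sigma\le k^2M\le kT/d\le T/8$.

After phase 2,
$$\hat r_t(f_i)=\frac{\sigma\langle f_i,\theta^*\rangle+\sqrt\sigma\,\zeta_i}{\sigma+\lambda_0},$$
where the $\zeta_i$ are independent standard Gaussians. The vector $\zeta=\sum_{i=1}^k\zeta_if_i$ is a function of the observed rewards. Put $w=\zeta/\|\zeta\|$, or $w=f_1$ if the action sets must be fixed in advance. Define
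$$x=\frac b{18}(f_0-w).$$
Then $\|x\|\le b/9$ and $\langle x,\theta^*\rangle=2\Delta$. Playing $o$ in a test therefore costs $\Delta$.

Let $E_0$ be the event that $\zeta_0\le0$ and $\langle w,\zeta\rangle\ge\sqrt k/4$. On $E_0$ we have $\hat r_t(x)\le0$, and further plays of $o$ do not change this estimate. By the Paley–Zygmund inequality,
$$\mathbb P(\|\zeta\|^2\ge k/16)\ge\Big(\frac{15}{16}\Big)^2\frac k{k+2}>\frac27 .$$
Also $\mathbb P(\zeta_1\ge1/4)>2/7$. So $\mathbb P(E_0)\ge1/7$ for both choices of $w$.

**Instance B.** Take orthonormal vectors $u_1,v_1,\dots,u_\ell,v_\ell$ orthogonal to $o$. Let
$$\theta^*=\Delta o,\qquad z_i^\pm=\pm au_i+bv_i .$$

1. Force $o$ for $2N$ rounds.
2. For each $i\le\ell$, repeat $n$ times: force $z_i^+$, then force $z_i^-$.
3. For each $i\le\ell$, repeat $n$ times: run a test with the action set $\{o/4,z_i^+\}$, then force $z_i^-$.

The phases take $6N\le T$ rounds and contain $N$ tests. Playing $z_i^+$ in a test costs $\Delta/4$.

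In each instance, the *bad trajectory* is the action sequence that takes the worse action in every test. This sequence is deterministic. At each of its tests, $\Sigma_t$ is diagonal in the chosen basis. In Instance B, this holds because $z_i^+$ and $z_i^-$ have been played equally often.

### C.3 Errors and Estimates on the Bad Trajectories

**Lemma 5.** *At every test of the bad trajectories, and for every $j$,*
$$\varepsilon_{t,j}(x)\le\frac b9\,\psi(\sigma/\lambda_j)\ \text{ in Instance A},\qquad\varepsilon_{t,j}(z_i^+)\ge\frac b3\,\psi(\sigma/\lambda_j)\ \text{ in Instance B}.$$

*Proof.* Write $\lambda=\lambda_j$. In Instance A, $\Pi_t(\lambda)$ acts as a scalar on the span of the $f_i$. This scalar is $\psi(\sigma/\lambda)$ for early-stopped and anchored training. For online training it is $(1-\sigma/(\lambda\lceil\sigma\rceil))^{\lceil\sigma\rceil}\in[0,e^{-\sigma/\lambda}]$. This proves the first bound.

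For Instance B, drop the index $i$ and write $\varepsilon=\varepsilon_{t,j}(z^+)$. We first show that
$$\text{(i) }\ \varepsilon\ge\frac b3\ \text{ if }\lambda\ge\sigma q,\qquad\qquad\text{(ii) }\ \varepsilon\ge\frac bq\,\psi\Big(\frac\sigma{q\lambda}\Big).$$

*Early-stopped and anchored training.* By (7), the eigenvalues of $\Sigma_t$ along $v$ and $u$ are at most $4nb^2\le\sigma q$ and $4na^2\le\sigma/q$, respectively. The $v$-coordinate of $\Pi_t(\lambda)z^+$ gives (i), since $\psi(1)>1/3$. The $u$-coordinate gives (ii).

*Online training.* Put $P_\pm=I-z^\pm(z^\pm)^\top/\lambda$, $A=a^2/\lambda$ and $A'=b^2/\lambda$, so that $A\le A'\le1/9$. All other past actions are orthogonal to $u$ and $v$. Hence $\Pi_t(\lambda)z^+=(P_+P_-)^{n'}z^+$ for some $n'\le2n$.

Each $P_\pm$ has smallest singular value $1-A-A'$. Therefore
$$\varepsilon\ge b(1-2A')^{4n}\ge b(1-8nA'),$$
and (i) follows from (7).

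For (ii), associate with a vector $y$ the numbers $\xi=\langle u,y\rangle/a$ and $\chi=\langle z^+,y\rangle/\lambda$. Then $\langle z^-,y\rangle/\lambda=\chi-2A\xi$. Applying $P_-$ and then $P_+$ changes these numbers to
$$\begin{aligned}
\xi'&=(1-2A)\xi+(A'-A)(\chi-2A\xi),\\
\chi'&=(1-A-A')\big[(1-A'+A)\chi+2A(A'-A)\xi\big].
\end{aligned}$$
If $\xi,\chi\ge0$, then $\chi'\ge0$ and $\xi'\ge(1-3A)\xi\ge e^{-6A}\xi$. The vector $z^+$ has $\xi=1$ and $\chi\ge0$. By induction, $\varepsilon\ge ae^{-12nA}$, and (ii) follows from (7).

We now apply (6). If $\lambda\ge\sigma q$, then (i) proves the second bound, because $\psi\le1$. Otherwise $\lambda\le\sigma/p$, and we use (ii). For anchored training, $q\lambda\le\sigma$, so
$$\varepsilon\ge\frac{b\lambda}{q\lambda+\sigma}\ge\frac{b\lambda}{2\sigma}\ge\frac b2\,\psi(\sigma/\lambda).$$
For the other two schemes, $\sigma/\lambda\ge1+\log q$, so
$$\frac{\varepsilon}{b\,\psi(\sigma/\lambda)}\ge\exp\Big(\Big(1-\frac1q\Big)\frac\sigma\lambda-\log q\Big)\ge\exp\Big(1-\frac{1+\log q}q\Big)\ge1.\qquad∎$$

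Draw the noise variables $\eta_1,\dots,\eta_T$ in advance. The estimates along the bad trajectory are then defined whether or not the rule follows it.

**Lemma 6.** *In each instance there is an event $E_1$ of probability at least $15/16$ on which, at every test of the bad trajectory,*
$$\hat r_t(o)\ge\tfrac78\Gamma\ \text{ in Instance A},\qquad\hat r_t(o/4)-\hat r_t(z_i^+)\le\tfrac34\Gamma\ \text{ in Instance B}.$$

*Proof.* The trajectory is deterministic, so these estimates are Gaussian. In Instance A, the mean of $\hat r_t(o)$ is at least $\Gamma$. In Instance B, the mean of $\hat r_t(z_i^+)$ is $0$, and the mean of $\hat r_t(o/4)$ is $\frac\Delta4\cdot\frac{2N}{2N+\lambda_0}\le\Gamma/2$.

Let $y$ be one of these actions, with coordinates $y_\alpha$ in the diagonalizing basis. Let $\nu_\alpha\le T$ be the corresponding eigenvalues of $\Sigma_t$. Summing over the nonzero coordinates,
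$$\operatorname{Var}\hat r_t(y)=\sum_\alpha\frac{y_\alpha^2\nu_\alpha}{(\nu_\alpha+\lambda_0)^2}\le\kappa^2\sum_\alpha\frac{y_\alpha^2}{\nu_\alpha}\le\frac{\kappa^2}n .$$
The last step holds because the eigenvalues along $o$, $u_i$ and $v_i$ are at least $n$, $2na^2$ and $2nb^2$, respectively.

There are at most $2N\le T/4$ estimates. By a union bound, with probability at least $15/16$ each differs from its mean by at most
$$\kappa\sqrt{2\log(8T)/n}\le4\kappa\sqrt{d\log(8T)/T}\le\kappa\Delta/128\le\Gamma/8,$$
where we used (8). Both claims follow. ∎

### C.4 Completing the Proof

Let $\varphi_j$ be the limiting error of predictor $j$ at $o$ after $2N$ plays of $o$. Actions orthogonal to $o$ do not affect this error, and it is nonincreasing in the number of plays of $o$. Define
$$G=g\Big(\big(\tfrac b6\psi(\sigma/\lambda_j)\big)_{j\le J}\Big)-g\Big(\big(\tfrac12\varphi_j\big)_{j\le J}\Big).$$
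This number depends only on the rule, $d$ and $T$. Write $I_t$ for the index that the rule maximizes. By Lemma 1, the run is accurate with probability at least $15/16$.

**Case 1: $G\le3\Gamma/4$.** Use Instance A. Suppose that $E_0$ and $E_1$ hold and that the run is accurate. This has probability at least $\frac17-\frac18=\frac1{56}$.

Consider a test before which the rule has followed the bad trajectory. Accuracy and Lemma 5 give $\hat\varepsilon_{t,j}(x)\le\frac b6\psi(\sigma/\lambda_j)$. Since $o$ has been played at most $2N$ times, $\hat\varepsilon_{t,j}(o)\ge\frac12\varphi_j$. By the monotonicity of $g$,
$$I_t(x)-I_t(o)\le G-\tfrac78\Gamma<0 .$$
The rule therefore plays $o$. By induction it does so in all $N$ tests, and $\mathbb ER_T\ge N\Delta/56$.

**Case 2: $G>3\Gamma/4$.** Use Instance B. Suppose that $E_1$ holds and that the run is accurate. This has probability at least $7/8$.

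Consider again a test before which the rule has followed the bad trajectory. Then $\hat\varepsilon_{t,j}(z_i^+)\ge\frac b6\psi(\sigma/\lambda_j)$ and $\hat\varepsilon_{t,j}(o/4)\le\frac38\varphi_j$. Hence
$$I_t(z_i^+)-I_t(o/4)\ge G-\tfrac34\Gamma>0 .$$
By induction the rule takes the worse action in all $N$ tests, and $\mathbb ER_T\ge7N\Delta/32$.

Since $N\ge T/16$, both cases give $\mathbb ER_T\ge T\Delta/896$. ∎

## Appendix D. Proof of Theorem 3

By Lemma 1, with probability at least $1-\delta/2$ the singular values of $W$ lie in $[\frac12,\frac32]$. We fix such a target. Put $\Lambda_{t,h}=I+\sum_{\tau<t}\phi_{\tau,h}\phi_{\tau,h}^\top$. The following lemma adapts the covering argument of [14].

**Lemma 7.** *With probability at least $1-\delta/4$, for all $t,h,s,a$,*
$$\big|\langle\phi(s,a),w_{t,h}\rangle-(r_h+P_hV_{t,h+1})(s,a)\big|\le\beta\|\phi(s,a)\|_{\Lambda_{t,h}^{-1}}.$$

*Proof.* We have $\|w_{t,h}\|\le2HT$. The bonus $B_{t,h}$ is a quadratic form whose matrix has operator norm at most $36\beta Jq/\omega$. This is at most $36\beta JT$, since $q/\omega=\omega T/d$ and $\omega\le1$. Hence every $V_{t,h}$ belongs to the class of functions
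$$s\mapsto\operatorname{clip}_{[0,H]}\max_a\big\{\langle\phi(s,a),w\rangle+\phi(s,a)^\top Z\phi(s,a)\big\},$$
with $\|w\|\le2HT$ and $\|Z\|_{\rm op}\le36\beta JT$. Covering both parameter balls at radius $1/(2T)$ gives a $1/T$-net $\mathcal V$ of this class in the supremum norm, with
$$|\mathcal V|\le(1+8HT^2)^d(1+144\beta JT^2)^{d^2}.$$

For $V$ in the class, put $\eta_{\tau,h}(V)=V(s_{\tau,h+1})-P_hV(s_{\tau,h},a_{\tau,h})$. For fixed $V$, these variables are conditionally centered and $H$-sub-Gaussian. Apply (4) to each $h$ and each $V\in\mathcal V$, with $\delta'=\delta/(4H|\mathcal V|)$.

Replacing $V$ by its nearest net point changes each $\eta_{\tau,h}(V)$ by at most $2/T$. Also, $\|\sum_\tau c_\tau\phi_{\tau,h}\|_{\Lambda_{t,h}^{-1}}\le\|c\|_2$ for all coefficient vectors $c$. So, with probability at least $1-\delta/4$, all $t$, $h$ and $V$ in the class satisfy
$$\Big\|\sum_{\tau<t}\eta_{\tau,h}(V)\phi_{\tau,h}\Big\|_{\Lambda_{t,h}^{-1}}\le H\sqrt{d\log(1+T)+2\log(4H|\mathcal V|/\delta)}+2 .$$

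Now take $V=V_{t,h+1}$. By linearity of the MDP, $r_h+P_hV=\langle\phi,w^V\rangle$ with $\|w^V\|\le2H\sqrt d$. Moreover,
$$w_{t,h}-w^V=\Lambda_{t,h}^{-1}\Big(\sum_{\tau<t}\eta_{\tau,h}(V)\phi_{\tau,h}-w^V\Big).$$
Thus $\|w_{t,h}-w^V\|_{\Lambda_{t,h}}\le C_0dH\sqrt{\iota+\log C_1}$ for an absolute constant $C_0$. This is at most $\beta$ when $C_1$ is large enough, and the Cauchy–Schwarz inequality completes the proof. ∎

The trace condition of Lemma 4 holds at each step $h$ with $D=d$. Lemmas 4(a) and 7 therefore give, at every state–action pair,
$$-\beta\omega\le Q_{t,h}-(r_h+P_hV_{t,h+1})\le2B_{t,h}(\phi)+\beta\omega. \tag{9}$$
By the left inequality and backward induction,
$$V_{t,h}\ge V_h^*-(H-h+1)\beta\omega .$$
Clipping preserves this bound because $V_h^*\le H$.

Put $F_{t,h}=V_{t,h}-V_h^{\pi_t}$. The right inequality in (9) gives
$$F_{t,h}(s_{t,h})\le2B_{t,h}(\phi_{t,h})+\beta\omega+P_hF_{t,h+1}(s_{t,h},a_{t,h}).$$
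Clipping preserves this bound as well, because the upper bound on $Q_{t,h}$ in (9) is nonnegative.

The variables $P_hF_{t,h+1}(s_{t,h},a_{t,h})-F_{t,h+1}(s_{t,h+1})$ are martingale differences bounded by $2H$. By the Azuma–Hoeffding inequality, their sum is at most $2H\sqrt{2HT\log(4/\delta)}$ with probability at least $1-\delta/4$. Summing over $t$ and $h$ and applying Lemma 4(b), we obtain, with overall probability at least $1-\delta$,
$$R_T\le HT\beta\omega+\sum_tF_{t,1}(s_{t,1})\le290JHT\beta\omega+2H\sqrt{2HT\log(4/\delta)} .$$
Here $\omega=(d/T)^\rho\ge\sqrt{d/T}$, so the last term is at most a constant multiple of the first. Substituting the value of $\beta$ proves the theorem. ∎
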